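# SGD Provably Learns Hard Signals Faster with a Shortcut Spurious Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious features are usually understood to compete with the signal and delay its acquisition. We show that they can also be the reason it is acquired. We study two-layer ReLU networks, with both layers trained by online SGD, on Gaussian single-index data with a categorical spurious feature of constant strength. One integer, the *shortcut exponent* $\kappa$, determines how soon the hidden layer acquires the signal. The time is bounded if $\kappa=1$ and logarithmic in the dimension $d$ if $\kappa=2$. If $\kappa\ge3$, it is at least polynomial for wide networks with small steps. When $\kappa\le2$, last-layer retraining attains arbitrarily small worst-group error from $d\cdot\mathrm{polylog}(d)$ samples in total. For binary labels, a shortcut that depends only on the label leaves $\kappa$ equal to the information exponent. For real labels, a generic shortcut of this kind, even one arbitrarily weak bit, lowers $\kappa$ to the generative exponent, which is at most $2$ for every polynomial. Consequently, balancing the groups before training can slow the same algorithm by an arbitrarily large power of $d$.

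## 1 Introduction

Training sets often contain attributes that predict the label without causing it, such as the background of a photograph or the hospital that produced a scan. Networks pick up these shortcuts quickly. In the prevailing account, the shortcut then explains part of the label and leaves less gradient for the signal [2, 3, 4]. LaBonte and Muthukumar [1] made this rigorous for unmodified SGD. They proved that a nearly perfect linear shortcut keeps a two-layer ReLU network from learning XOR in the time that would otherwise suffice.

Several basic questions remain. What does a shortcut of constant strength do to a signal of a given complexity? When does the hidden layer contain a signal that the output ignores, as *Deep Feature Reweighting* [5] assumes? Is it always better to remove the correlation before training?

In this paper, we answer these questions for Gaussian single-index signals. A neuron that treats the groups differently sees a nonlinear transformation of the label. The transformed label can have a low-degree correlation with the input even when the label has none. This effect cannot occur for binary labels, because every function of a binary label is affine.

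> Our **main contributions** are the following.
>
> - We characterize when SGD acquires the signal in logarithmic time, in terms of a new exponent $\kappa$ (Theorem 3.2). We allow the squared or logistic loss and use batch size one.
> - We prove that last-layer retraining recovers the target whenever $\kappa\le2$. For $\kappa=2$, we find the first time at which it succeeds, up to a factor $1+o(1)$. The output at that time still uses only the shortcut.
> - We show that one spurious bit makes every polynomial single-index target learnable from $d\cdot\mathrm{polylog}(d)$ samples. Removing the correlation can cost any polynomial factor (Corollary 5.3).

**Novelty of techniques.** When $\kappa=2$, the signal weights start at size $d^{-1/2}$ and must be followed for time $\Theta(\log d)$ while the network output is of order one. The neurons cannot be decoupled as in the small-output phase of [1, 9], and Grönwall's inequality loses a power of $d$. We show that the signal weights and the noise weights each obey a linear recursion whose interaction matrix is positive semidefinite. The interaction therefore cannot amplify errors. We also prove that the biases produced by SGD remain diverse enough for retraining, so no parameter needs to be resampled.

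**Notation.** We write $L=\log d$. Implied constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $d$, the width or the step size, and $c$ denotes a positive constant. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ or operator norm. For $p$ neurons, $\operatorname{avg}_j=\frac1p\sum_j$ and $\|u\|_{\rm av}^2=\operatorname{avg}_j u_j^2$. The Gaussian density and distribution function are $\phi$ and $\Phi$, and $\mathrm{He}_j$ are the Hermite polynomials.

### 1.1 Related Work

**Spurious correlations.** Common remedies balance the groups [7] or retrain the last layer [5]. Izmailov et al. [6] observed that features learned on biased data are competitive with those learned by robust methods. Ye et al. [8] analyzed retraining for linear networks.

**Feature learning theory without spurious correlations.** For a target with information exponent $k\ge3$, online SGD on one neuron needs about $d^{k-1}$ samples [10]. Correlational query bounds suggest that $d^{k/2}$ are needed more generally [11]. Transforming the label replaces $k$ by the generative exponent [12, 13]. Known ways to obtain such a transformation change the algorithm, by reusing batches, changing the loss or alternating the layer updates [14–19]. Other speedups change the inputs, through a spike aligned with the signal [20] or a random shift [21]. We keep both the SGD update and the law of $(x,y)$, and add an attribute that is independent of $x$ given $y$.

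The closest mechanism is that of Bardone and Goldt [22]. They show that correlated latent variables speed up weak recovery by a single neuron in a spiked cumulant model, an effect related to the staircases of [23].

**Spurious feature learning.** Qiu et al. [4] found that shortcuts slow the learning of parities, and computed how a fitted shortcut damps the signal gradient. The analysis of [1] builds on Glasgow [9]. It leaves open constant correlation strength, Gaussian data, batch size one and signals of other complexities. We treat these in a single-index model, which does not contain their XOR model.

## 2 Setting

### 2.1 Data

Let $x\sim\mathcal N(0,I_d)$ and let $\mu$ be an unknown unit vector. Put $z=\mu^\top x$ and $\xi=x-z\mu$. We view $\xi$ as a standard Gaussian vector in $\mathbb R^{d-1}$. The label $y\in\mathbb R$ and the spurious feature $s\in\{1,\dots,m\}$ depend on $x$ only through $z$, by a law that does not depend on $d$. Write
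$$g(z)=\mathbb E[y\mid z],\qquad \pi_s=\mathbb P(s)>0,\qquad \bar y_s=\mathbb E[y\mid s].$$

We assume $\mathbb Ey=0$ and $(\mathbb E|y|^q)^{1/q}\le q^{O(1)}$ for $q\ge2$, which allows polynomial targets. We also assume that $\mathbb E[z\mid s]=0$ whenever $\bar y_s=0$. This holds automatically if $s$ is a bit correlated with $y$, or if $s$ is independent of the data.

The *information exponent* is $k=\min\{j\ge1:\mathbb E[yz^j]\neq0\}$. The *generative exponent* is $k^\star=\min\{j\ge1:\mathbb E[\mathrm{He}_j(z)\mid y]\not\equiv0\}$.

**Definition 2.1.** The *shortcut exponent* is $\kappa=1$ if $\mathbb E[z\mid s]\neq0$ or $\mathbb E[yz\mid s]\ne0$ for some $s$. Otherwise it is
$$\kappa=\min\{j\ge2:\operatorname{Cov}(y,z^j\mid s)\neq0\text{ for some }s\},$$
with $\min\emptyset=\infty$.

We call the data *balanced* if $s$ is independent of $(x,y)$. In that case $\kappa=k$.

### 2.2 Model and Training

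The network receives $x$ and the one-hot code of $s$. With $\sigma$ the ReLU and $\theta_j=(a_j,b_j,w_j)$, it computes
$$f(x,s)=\alpha\operatorname{avg}_j a_j\,\sigma(w_j^\top x+b_{j,s}).$$
We initialize $a_j,b_{j,s}\sim\mathrm{Unif}[-1,1]$ and $w_j\sim\mathcal N(0,I_d/d)$ independently. By homogeneity, this is the mean-field parametrization with initialization scale $\sqrt\alpha$.

The loss is $A(f)-yf$, and we put $\psi=A'$. We allow the squared loss, $A(f)=f^2/2$. We also allow the logistic loss, $A(f)=\log\cosh f$, when $y\in\{\pm1\}$ and all $|\bar y_s|<1$. Each step draws one fresh sample and updates all neurons by
$$\theta_j\leftarrow\theta_j+\eta\,\big(y-\psi(f(x,s))\big)\,\nabla_{\theta_j}\big[a_j\sigma(w_j^\top x+b_{j,s})\big].$$
This is plain SGD with learning rate $\eta p/\alpha$. Step $n$ occurs at *time* $t=n\eta$.

*Last-layer retraining* freezes the hidden layer and fits
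$$f_{\tilde a}(x,s)=\operatorname{avg}_j\tilde a_j\,\sigma(w_j^\top x+b_{j,s}),\qquad \|\tilde a\|_{\rm av}\le B,$$
by least squares on $N$ fresh samples. These may come from any distribution with the same law of $(x,y)$ under which $s$ is independent of $y$ given $x$, and $\mathbb P(s\mid x)\ge\lambda_0$ for a constant $\lambda_0>0$. Balanced data qualify. The biased training distribution also qualifies if $y=g(z)$ and $\mathbb P(s\mid z)\ge\lambda_0$.

We measure the error at the worst value of the spurious feature:
$$\mathrm{Err}(f_{\tilde a})=\max_s\ \mathbb E_x\big(f_{\tilde a}(x,s)-g(z)\big)^2 .$$

### 2.3 Feature Learning Analysis

Write $w_j=u_j\mu+v_j$ with $v_j\perp\mu$, and put $r_j=|v_j|$ and $\omega_j=(a_j,b_j,r_j)$. Let $V$ be the matrix with rows $v_j$, and define
$$U=\max_j|u_j|,\qquad \rho=\|V\|/\sqrt p .$$
Thus $U$ measures signal learning, and $\rho$ is small when the noise weights point in different directions.

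The function $f_{\tilde a}$ is within $\|\tilde a\|_{\rm av}U|z|$ of a function of $(\xi,s)$. Since $g(z)$ is centered and independent of $\xi$,
$$\mathrm{Err}(f_{\tilde a})^{1/2}\ge\|g\|-\|\tilde a\|_{\rm av}\,U.\tag{1}$$

Averaging a neuron over $\xi$ gives the smoothed ReLU $\bar\sigma(b,r)=b\Phi(b/r)+r\phi(b/r)$. We write $\bar\sigma_i=\partial_b^i\bar\sigma$. The part of the network that depends only on the shortcut, and its residual, are
$$\bar f_s=\alpha\operatorname{avg}_j h_s(\omega_j),\qquad \hat e_s=\bar y_s-\psi(\bar f_s),\qquad\text{where } h_s(\omega)=a\,\bar\sigma(b_s,r).$$

## 3 Main Result

**Assumption 3.1.** The scale $\alpha\ge\alpha_0$ is constant, the width satisfies $L^C\le p\le d^{O(1)}$, and the step size satisfies $d^{-O(1)}\le\eta\le1/(dL^C)$.

**Theorem 3.2.** For every data law there is $\alpha_0>0$ with the following property. For every $\alpha\ge\alpha_0$ and $\varepsilon>0$, there are constants $C,C_1$ such that the statements below hold with probability $1-o(1)$ under Assumption 3.1. Retraining uses $B=L^{C_1}$ and $N\ge B^5$.

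1. If $\kappa=1$, there is a deterministic time $T\le1$ at which retraining gives $\mathrm{Err}\le\varepsilon$.
2. If $\kappa=2$, retraining gives $\mathrm{Err}\le\varepsilon$ at a deterministic time
$$T=\frac{\log d}{2\Lambda}-O(\log\log d),$$
where $\Lambda>0$ depends only on the data law, the loss and $\alpha$. At this time $\|\psi(f)-\bar y_s\|=o(1)$. Moreover, $U\le Le^{\Lambda t}/\sqrt d$ for all $t\le T$.
3. If $\kappa\ge3$, then $U\le L/\sqrt d$ for all $t\le\min\{d,p,1/(\eta d)\}^{c}$.

If $g$ is a polynomial, the error in parts 1 and 2 is $o(1)$.

**Remark 3.3.** With $p\asymp L^C$ and $\eta=1/(dL^C)$, parts 1 and 2 use $d\cdot\mathrm{polylog}(d)$ samples for SGD and $\mathrm{polylog}(d)$ samples for retraining.

**Remark 3.4.** The time in part 2 is sharp. Fix $\gamma>0$. By (1), at all times $t\le(1-\gamma)T$, every readout of polylogarithmic norm has error at least $\|g\|^2-o(1)$. The same failure holds throughout the interval in part 3.

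For $\kappa=2$, training has two phases.

- In **Phase I**, the network fits the best shortcut predictor exponentially fast.
- In **Phase II**, the output is nearly stationary. Each signal weight changes geometrically, at a rate set by the covariances *within* the groups.

## 4 Proof Sketch

### 4.1 Phase I Proof Sketch

**Why the shortcut is fitted.** While $U$ and $\rho$ are small, the variables $\omega_j$ follow gradient flow for a fitting problem with $m$ data points. For $\alpha\ge\alpha_0$, this flow converges exponentially and moves each neuron only slightly (Lemma B.1).

**Why the noise weights stay spread out.** Gaussian integration by parts shows that the drift of $V$ is $(H-K')V$. The matrix $K'$ is positive semidefinite, and $H$ is diagonal and decays with the shortcut residual. Hence $\rho$ remains small (Lemma B.3).

### 4.2 Phase II Proof Sketch

**Why the shortcut transforms the label.** After Phase I, the growth rate of $u_j$ is
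$$a_j\sum_s\pi_s\,\bar\sigma_2(b_{j,s},r_j)\operatorname{Cov}(y,z^2\mid s).$$
If $s$ depends only on $y$, this equals $a_j\mathbb E[\mathcal T_j(y)z^2]$, where
$$\mathcal T_j(y)=\sum_s\mathbb P(s\mid y)\,(y-\bar y_s)\,\bar\sigma_2(b_{j,s},r_j).$$
The function $\mathcal T_j$ is linear on balanced data and generally nonlinear otherwise.

**Why retraining succeeds.** We stop when the fastest signal weights have size $\delta=1/\mathrm{polylog}(d)$. The Taylor coefficients of a neuron in $z$ are $u_j^i\bar\sigma_i(b_{j,s},r_j)/i!$. We show that these coefficient vectors span quantitatively. One readout can therefore reproduce the same polynomial in every group (Appendix D).

## 5 Label-Only Shortcuts: When Does the Spurious Feature Help?

Suppose that $s$ is independent of $x$ given $y$, as in [1]. Then $s$ can be simulated from $(x,y)$, so it adds no information about $\mu$. Reweighting the samples by $\pi_s/\mathbb P(s\mid y)$ gives balanced data.

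Our main example is a soft threshold of the label, flipped with probability $\lambda\in(0,\frac12)$:
$$m=2,\qquad \mathbb P(s=1\mid y)=\lambda+\frac{1-2\lambda}{1+e^{-(y-\tau)}}.\tag{2}$$

**Proposition 5.1.**

1. Let $k^\star<\infty$ and fix $\lambda$. The shortcut (2) has $\kappa=k^\star$ for all $\tau$ outside a discrete set. In particular, $\kappa\le2$ for such $\tau$ if $y$ is a nonconstant polynomial of $z$.
2. If $y\in\{\pm1\}$ and all $|\bar y_s|<1$, then $\kappa=k$ and $\operatorname{Cov}(y,z^j\mid s)=(1-\bar y_s^2)\operatorname{Cov}(y,z^j)$.
3. There is a noiseless target with $k=2$ and a one-bit shortcut with $\kappa\ge3$.

Thus a shortcut can move the exponent in either direction. For a bit that disagrees with a binary label with probability $\lambda$, part 2 recovers the damping factor $4\lambda(1-\lambda)$ of [4].

To quantify the cost of balancing, we strengthen the last part of Theorem 3.2.

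**Theorem 5.2.** Suppose that the data are balanced and $3\le k<\infty$. Let $d^{k/2}\le p\le d^{O(1)}$ and $d^{-O(1)}\le\eta\le d^{-8k}$. With probability $1-o(1)$, we have $U\le L/\sqrt d$ for all $t\le d^{(k-2)/4}L^{-k/2}$.

We prove both statements in Appendix E. Combining them with Theorem 3.2 and (1) gives the separation.

**Corollary 5.3.** Let $y=g(z)$ be a centered polynomial with information exponent $k\ge3$. Take the shortcut (2) with any $\lambda$ and any $\tau$ outside a discrete set. Under Assumption 3.1, the following hold with probability $1-o(1)$.

1. On the biased data, $O(L/\eta)$ steps of SGD followed by retraining give $\mathrm{Err}=o(1)$. At the largest permitted step size, this uses $d\cdot\mathrm{polylog}(d)$ samples, all of them biased.
2. If $p\ge d^{k/2}$ and $\eta\le d^{-8k}$, the same algorithm on balanced data fails for $d^{(k-2)/4}L^{-k/2}/\eta$ steps. Throughout, every readout of norm at most $d^{1/3}$ has $\mathrm{Err}\ge\|g\|^2-o(1)$.

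## 6 Discussion

Theorem 3.2 verifies the premise of Deep Feature Reweighting for a nonlinear network trained by SGD. When $\kappa=2$, the output is asymptotically a function of the shortcut, while the hidden layer already suffices to fit the target. Corollary 5.3 shows that the timing of an intervention matters. Removing the shortcut at the last layer keeps its benefit for feature learning, while removing it from the data loses that benefit.

Our results have limitations. The positive results use early stopping and retraining, and we do not prove that continued SGD discards the shortcut by itself. The lower bounds concern training time at small step sizes and do not cover all hyperparameters. The exact learning time for $\kappa\ge3$ and the extension to multi-index signals remain open.

# Appendix

## A Population Gradient Analysis

Call a state *regular* if $U\le1$ and, for all $j$ and $s$, we have $|a_j|,|b_{j,s}|\le2$ and $r_j\in[\frac12,2]$. For such $r$, each derivative of $\bar\sigma$ of positive order is bounded uniformly in $b\in\mathbb R$.

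Let $P_j=u_jz+v_j^\top\xi+b_{j,s}$. Let $P_j^0$ and $f^0$ denote $P_j$ and $f$ with all signal weights set to zero. Then $\mathbb E_\xi f^0=\bar f_s$, and in a regular state
$$|\nabla_\xi f|+|\nabla_\xi f^0|\lesssim\rho,\qquad \|f^0(\cdot,s)-\bar f_s\|\lesssim\rho,\qquad |f-f^0|\lesssim U|z|.\tag{3}$$
The first bound follows from $\nabla_\xi f=\frac\alpha pV^\top(a_j\sigma'(P_j))_j$. The second follows from the Gaussian Poincaré inequality $\operatorname{Var}Q\le\mathbb E|\nabla Q|^2$.

Let $G_j=\mathbb E[(y-\psi(f))\nabla_{\theta_j}(a_j\sigma(P_j))]$ be the drift, with components marked by superscripts. Put $G_j^r=v_j^\top G_j^v/r_j$ and $G_j^\omega=(G_j^a,G_j^b,G_j^r)$. Define
$$F(\omega,e)=\sum_s\pi_se_s\nabla h_s(\omega),$$
$$R(\omega,e)=a\sum_s\pi_s\bar\sigma_2(b_s,r)\big(\operatorname{Cov}(y,z^2\mid s)+e_s\mathbb E[z^2\mid s]\big).$$

**Lemma A.1.** In a regular state, there are positive semidefinite $p\times p$ matrices $K,K'$ with entries $O(1/p)$ such that the following hold.

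(a) $G_j^\omega=F(\omega_j,\hat e)+O(\rho+U)$.

(b) $G_j^u=a_j\sum_s\pi_s\Phi(b_{j,s}/r_j)\,\mathbb E[(y-\psi(\bar f_s))z\mid s]+O(\rho+U)$.

(c) The drift of $V$ is $(H-K')V$, where $H$ is diagonal and $\|H\|\lesssim|\hat e|+\rho+U$.

(d) If $\kappa\ge2$, then $G_j^u=R(\omega_j,\hat e)u_j-(Ku)_j+O(U(\rho+U))$. Moreover, for every $u'\in\mathbb R^p$,
$$\|Ku'\|_\infty\lesssim\max_s\big|\operatorname{avg}_i a_i\Phi(b_{i,s}/r_i)u_i'\big|+\rho^{1/2}\|u'\|_\infty.\tag{4}$$

*Proof.* For (a) and (b), replace $\psi(f)$ by $\psi(\bar f_s)$. By (3) and Cauchy–Schwarz, this costs $O(\rho+U)$. Integrating over $\xi$ turns $\sigma(P_j)$, $\sigma'(P_j)$ and $\sigma'(P_j)v_j^\top\xi/r_j$ into $\bar\sigma$, $\bar\sigma_1$ and $\partial_r\bar\sigma$, evaluated at $(u_jz+b_{j,s},r_j)$. Setting $u_j=0$ costs a further $O(U)$.

For (c), let $Q(\xi)$ be Lipschitz and put $J_Q(b)=\mathbb E_\xi[Q\,\sigma'(v_j^\top\xi+b)]$. Gaussian integration by parts on a half-space gives
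$$\mathbb E_\xi[Q\,\sigma'(v_j^\top\xi+b)\,\xi]=\mathbb E_\xi[\sigma'(v_j^\top\xi+b)\nabla Q]+J_Q'(b)\,v_j.$$
Taking the inner product with $v_j/r_j$ shows that
$$r_j|J_Q'(b)|\le\|Q\|+\|\nabla Q\|.\tag{5}$$
Apply the identity to $Q=y-\psi(f)$, conditionally on $(z,y,s)$. This gives the stated form, with
$$K'_{ij}=\tfrac\alpha p\,a_ia_j\mathbb E[\psi'(f)\sigma'(P_i)\sigma'(P_j)],\qquad H_{jj}=a_j\mathbb E\,J_Q'(u_jz+b_{j,s}).$$
The matrix $K'$ is a Gram matrix, since $\psi'\ge0$. The part $y-\psi(\bar f_s)$ of $Q$ contributes
$$a_j\mathbb E[(y-\psi(\bar f_s))\bar\sigma_2(u_jz+b_{j,s},r_j)]=O(|\hat e|+U)$$
to $H_{jj}$. The rest contributes $O(\rho+U)$, by (3) and (5).

For (d), split the residual as
$$y-\psi(f)=[y-\psi(\bar f_s)]-[\psi(f^0)-\psi(\bar f_s)]-[\psi(f)-\psi(f^0)].$$
The first bracket contributes $a_j\mathbb E[(y-\psi(\bar f_s))z\,\bar\sigma_1(u_jz+b_{j,s},r_j)]$. Since $\mathbb E[z\mid s]=\mathbb E[yz\mid s]=0$, Taylor's theorem shows that this is $R(\omega_j,\hat e)u_j+O(U^2)$.

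Call the second bracket $Q_s(\xi)$. Since $\mathbb E[z\mid s]=0$, it contributes
$$-a_j\mathbb E\big[z\,\big(J_{Q_s}(b_{j,s}+u_jz)-J_{Q_s}(b_{j,s})\big)\big],$$
which is $O(\rho U)$ by (3) and (5).

The third bracket equals $\psi'(f^0)(f-f^0)+O(U^2z^2)$. Given $(z,s)$, the values $\sigma'(P_i)$ and $\sigma'(P_i^0)$ differ with probability $O(U|z|)$. Also $|\sigma(P_i)-\sigma(P_i^0)|\le U|z|$. Linearizing every neuron and replacing $\sigma'(P_j)$ by $\sigma'(P_j^0)$ therefore costs $O(U^2)$. What remains is $-(Ku)_j$, with the Gram matrix
$$K_{ij}=\tfrac\alpha p\,a_ia_j\mathbb E[\psi'(f^0)\sigma'(P_i^0)\sigma'(P_j^0)z^2].$$

Finally, $\|Ku'\|_\infty\lesssim\max_s\|W_s\|$, where $W_s(\xi)=\operatorname{avg}_ia_iu_i'\sigma'(P_i^0)$. The mean of $W_s$ gives the first term of (4). Gebelein's inequality states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables. Hence
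$$\operatorname{Var}W_s\lesssim\frac{\|u'\|_\infty^2}{p^2}\sum_{i,l}|v_i^\top v_l|\le\|u'\|_\infty^2\,\frac{\|V\|\,\|V\|_F}{p}\le2\rho\|u'\|_\infty^2.\qquad\square$$

## B Phase I Induction

### B.1 The Shortcut Flow

For $o=(a,b)$ uniform on $\Omega=[-1,1]^{m+1}$, define
$$\dot\omega_t(o)=F(\omega_t(o),e_t),\qquad\omega_0(o)=(a,b,1),$$
where $e_{t,s}=\bar y_s-\psi(f^*_{t,s})$ and $f^*_{t,s}=\alpha\,\mathbb E_oh_s(\omega_t(o))$. Write $\omega_t=(a_t,b_t,r_t)$ and $R_t(o)=R(\omega_t(o),e_t)$. The next lemma is a lazy training argument in the style of [24].

**Lemma B.1.** If $\alpha_0$ is large enough, the flow exists for all time and satisfies the following.

(a) $|e_t|\lesssim e^{-ct}$ and $|\omega_t-\omega_0|\le\frac1{100}$.

(b) For fixed $a$, the Jacobian of $b\mapsto b_t/r_t$ is within $\frac12$ of the identity in operator norm.

(c) $R_t=R_\infty+O(e^{-ct})$ for a Lipschitz function $R_\infty$. Put $\Lambda=\max_\Omega R_\infty$. Then $\Lambda>0$ if $\kappa=2$, and $R_\infty\equiv0$ if $\kappa\ge3$.

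*Proof.* Local existence follows from Picard's theorem in the space of continuous functions on $\Omega$. Let $\Pi=\operatorname{diag}(\pi)$ and $\mathcal G_{ss'}=\mathbb E_o\nabla h_s^\top\nabla h_{s'}$. Then $\dot f^*=\alpha\,\mathcal G\Pi e$. Since $h_s$ does not depend on $b_{s'}$ for $s'\ne s$,
$$\mathcal G\succeq\operatorname{diag}\big(\mathbb E_o\,a_t^2\Phi(b_{t,s}/r_t)^2\big)\succeq cI$$
as long as $|\omega_t-\omega_0|\le\frac1{10}$.

Let $\mathcal B$ be $\sum_s\pi_s(A(f_s^*)-\bar y_sf_s^*)$ minus its minimum over $\mathbb R^m$. Then
$$\dot{\mathcal B}=-\alpha(\Pi e)^\top\mathcal G\,\Pi e\le-c\alpha|e|^2.\tag{6}$$
Since $f_0^*=0$, the vector $f_t^*$ stays in a compact sublevel set that does not depend on $\alpha$. On any compact set, $\mathcal B\asymp|e|^2$. Thus $|e_t|\lesssim e^{-c\alpha t}$ and $\int|e_t|\,dt\lesssim1/\alpha$, with constants independent of $\alpha$.

Both $F$ and $\partial_\omega F$ are $O(|e|)$. By the equation for $\omega_t$ and its linearization in $o$, the function $\omega_t-\omega_0$ has $C^1$ norm $O(1/\alpha)$. This gives global existence, (a) and (b). It also gives exponential convergence to a Lipschitz limit.

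If $\kappa\ge3$, then $R(\cdot,0)\equiv0$. If $\kappa=2$, then
$$R_\infty(o)=a\sum_s\pi_s\phi(b_s)\operatorname{Cov}(y,z^2\mid s)+O(1/\alpha).$$
The main term is odd in $a$ and is not identically zero, so its maximum is positive. $\square$

From now on, constants may depend on $\alpha$. Let $o_j$ be the initial value of $(a_j,b_j)$. For $\kappa\ge2$, define the ideal signal weights
$$u_j^*(t)=\Gamma_t(o_j)\,u_j(0),\qquad \Gamma_{n\eta}(o)=\prod_{i<n}\big(1+\eta R_{i\eta}(o)\big).$$
Lemma B.1 gives $\Gamma_t\lesssim e^{\Lambda t}$ for all $t$. It gives $\Gamma_t(o)\asymp e^{R_\infty(o)t}$ when $\eta t\le1$.

### B.2 High-Probability Events

Let $M_j$ be the running sum of the differences between the actual steps of neuron $j$ and $\eta G_j$, stopped at the first irregular state. Its $r$-component sums the projections of these differences on $v_j/r_j$. For a large constant $C_0\ge1$, put
$$\zeta=L^{C_0}\min\{d,p,1/(\eta d)\}^{-1/2}.$$

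**Lemma B.2.** Fix a horizon $1\le\bar T\le d^{O(1)}$. With probability $1-o(1)$, the following hold for all $j$, all $s$ and all steps up to time $\bar T$.

(a) The $a$, $b$, $r$ and $u$ components of $M_j$ are at most $L^{C_0}\sqrt{\eta\bar T}\le\bar T\zeta/\sqrt d$ in norm. Also $|M_j^v|\le L^{C_0}\sqrt{\eta d\bar T}\le\bar T\zeta$. Each single step has squared length at most $\eta\zeta^2$.

(b) Initially, $U\le L^{2/3}/\sqrt d$, $|r_j-1|\le\zeta$, $\rho\le\zeta$ and $\operatorname{avg}_ja_j^2\ge\frac14$.

(c) $|\operatorname{avg}_jh_s(\omega_t(o_j))-\mathbb E_oh_s(\omega_t(o))|\le\zeta$.

(d) If $\kappa\ge2$, then $\big|\operatorname{avg}_j[a_t\Phi(b_{t,s}/r_t)](o_j)\,u_j^*(t)\big|\le\zeta e^{\Lambda t}/\sqrt d$.

*Proof.* In a regular state, each scalar component of a step has conditional $L^q$ norm at most $\eta q^{O(1)}$. The $v$-component has norm at most $\eta\sqrt d\,q^{O(1)}$. For a martingale in Euclidean space and $q\ge2$, the Burkholder and Doob inequalities give
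$$\big\|\max_n|M_n|\big\|_{L^q}\lesssim q\Big(\sum_n\|M_{n+1}-M_n\|_{L^q}^2\Big)^{1/2}.$$
Markov's inequality with $q=\log^2d$ and a union bound prove (a).

Part (b) follows from Gaussian and chi-squared tails, the law of large numbers, and the bound $O(\sqrt p+\sqrt d)$ on the norm of a standard Gaussian matrix. Part (c) is Hoeffding's inequality. Given the $o_j$, the average in (d) is a centered Gaussian with variance $O(e^{2\Lambda t}/(dp))$. Every union bound is over $d^{O(1)}$ events of probability $d^{-\omega(1)}$. $\square$

We work on this event from now on.

### B.3 Phase I Inductive Step

Let $D=\max_j|\omega_j-\omega_t(o_j)|$. Lemma B.2(c) gives $|\hat e-e_t|\lesssim D+\zeta$. We combine a mean-field coupling, as in [25], with the decay of the residual.

**Lemma B.3.** There is $c_0\in(0,\frac1{10}]$ with the following property. Let $\beta=\zeta+\bar U=o(1)$ and $1\le\bar T\le\beta^{-c_0}$. Suppose that $n\eta\le\bar T$ and that $U\le\bar U$ at all steps before $n$. Then at step $n$,
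$$\rho\lesssim\bar T^2\zeta,\qquad D\le\beta^{4c_0}.$$
If $\bar T=1$, then also $D\lesssim\beta$.

*Proof.* Assume inductively that $D\le\beta^{4c_0}$ and $\rho\le\beta^{1/2}$ at all earlier steps. Those states are then regular.

*Noise weights.* By Lemma A.1(c), one step maps $V-M^v$ to
$$\big(I+\eta(H-K')\big)(V-M^v)+\eta(H-K')M^v.$$
Since $0\preceq K'\preceq O(1)I$, the first matrix has norm at most $1+\eta\|H\|$. Also $\|H\|\lesssim e^{-ct}+\beta^{4c_0}$, so the sum of $\eta\|H\|$ over all steps is $O(1)$. Using $\|M^v\|\le\sqrt p\,\bar T\zeta$, we obtain $\rho\lesssim\bar T^2\zeta=o(\beta^{1/2})$.

*Remaining parameters.* A step $\Delta v_j$ changes $r_j$ by $v_j^\top\Delta v_j/r_j+O(\eta\zeta^2)$. Let $\tilde\omega_j$ interpolate $\omega_j-M_j^\omega$ linearly in time, and let $\tilde e$ be the residual computed from these values. Lemma A.1(a) gives
$$\dot{\tilde\omega}_j=F(\tilde\omega_j,\tilde e)+O(\bar T^2\beta).$$
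By Grönwall's inequality and Lemma B.2(c), there is a constant $C'$ such that
$$\max_j|\tilde\omega_j(t)-\omega_t(o_j)|\lesssim\bar T^2\beta\,e^{C't}.\tag{7}$$
This proves the claim for $\bar T=1$.

The empirical version of $\mathcal G$ is also bounded below, because $\operatorname{avg}_ja_j^2\ge\frac15$ and the state is regular. The computation (6) for the perturbed system gives
$$\dot{\mathcal B}\le-c|\tilde e|^2+O(\bar T^2\beta)|\tilde e|.$$
Hence there is $c'>0$ with $|\tilde e|\lesssim e^{-c't}+\bar T^2\beta$ and $|e_t|\lesssim e^{-c't}$.

After any time $t_0$, both systems therefore move by at most $O(e^{-c't_0}+\bar T^3\beta)$. Choose $t_0$ so that $e^{(C'+c')t_0}=1/\beta$, and use (7) up to time $t_0$. This yields
$$D\lesssim\bar T^3\beta^{c'/(C'+c')}.$$
The constants $C'$ and $c'$ do not depend on $c_0$. Taking $c_0=c'/(10(C'+c'))$ gives $D\lesssim\beta^{7c_0}$, which closes the induction. $\square$

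## C Phase II Induction

### C.1 The Case $\kappa\ge2$

**Lemma C.1.** Let $\kappa\ge2$ and $S_t=Le^{\Lambda t}/\sqrt d$. Suppose that $\beta=\zeta+S_{\bar T}=o(1)$ and $1\le\bar T\le\beta^{-c_0}$. Then for all $t\le\bar T$,
$$U\le S_t,\qquad \|u-u^*\|_\infty\le\beta^{c_0}S_t.$$

*Proof.* Assume that $U\le S_t$ at all earlier steps, so that Lemma B.3 applies. Let $\mathsf R=\operatorname{diag}(R_t(o_j))$ and $E=u-u^*-M^u$. Initially $E=0$. By Lemma A.1(d), one step maps $E$ to
$$\big(I+\eta(\mathsf R-K)\big)E+\eta\Xi,$$
where
$$\Xi_j=\big((\mathsf R-K)M^u\big)_j-(Ku^*)_j+\big(R(\omega_j,\hat e)-R_t(o_j)\big)u_j+O(U(\rho+U)).$$

We have $\|u^*\|_\infty\lesssim L^{-1/3}S_t$. By (4) and Lemma B.2(d),
$$\|Ku^*\|_\infty\lesssim(\zeta+D+\rho^{1/2})S_t.$$
The other terms of $\Xi$ are $O((\bar T\zeta+D+\rho+\beta)S_t)$. Since $\rho^{1/2}\lesssim\beta^{1/2-c_0}\le\beta^{4c_0}$, we get $\|\Xi\|_\infty\lesssim\beta^{4c_0}S_t$.

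Because $0\preceq K\preceq O(1)I$,
$$\|I+\eta(\mathsf R-K)\|\le1+\eta\big(\Lambda+O(e^{-ct})\big).$$
The product of these matrices from time $t'$ to time $t$ thus has norm $O(e^{\Lambda(t-t')})$. Summing the errors gives $\|E\|_{\rm av}\lesssim\bar T\beta^{4c_0}S_t$.

The entries of $K$ are $O(1/p)$, so $\|KE\|_\infty\lesssim\|E\|_{\rm av}$. We may now treat $KE$ as an additional error and solve the recursion one coordinate at a time. This gives
$$\|E\|_\infty\lesssim\bar T^2\beta^{4c_0}S_t\le\beta^{2c_0}S_t.$$
Adding back $M^u$ and $u^*$ proves both claims. $\square$

### C.2 The Case $\kappa=1$

**Lemma C.2.** Let $\kappa=1$. There are $\nu\in\{1,2\}$ and a nonzero $\gamma^\circ\in\mathbb R^m$ with the following property. Put $Y(o)=a\sum_s\pi_s\gamma_s^\circ\Phi(b_s)$. If $\delta=T^\nu=o(1)$ and $\zeta=o(\delta)$, then at time $T$, uniformly in $j$,
$$u_j/\delta=Y(o_j)+o(1),\qquad\omega_j=\omega_0(o_j)+o(1),\qquad\rho\lesssim\zeta.$$

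*Proof.* Let $\gamma_s(t)=\mathbb E[yz\mid s]-\psi(f^*_{t,s})\mathbb E[z\mid s]$. If $\gamma(0)\ne0$, take $\nu=1$.

Otherwise some $s$ has $\mathbb E[z\mid s]\ne0$, and hence $\bar y_s\ne0$. By symmetry and positive definiteness, the initial matrix $\mathcal G$ is $c_1I+c_2\mathbf 1\mathbf 1^\top$ with $c_1>0$. Since $\mathbf 1^\top\Pi\bar y=\mathbb Ey=0$,
$$\dot\gamma_s(0)=-\alpha c_1\pi_s\bar y_s\,\mathbb E[z\mid s]\ne0.$$
In this case take $\nu=2$. In both cases, $\gamma(t)=\nu t^{\nu-1}\gamma^\circ+O(t^\nu)$ with $\gamma^\circ\ne0$.

Let $\bar U=2\delta\max_\Omega|Y|$. While $U\le\bar U$ and $t\le T$, Lemma A.1(b) and Lemma B.3 with $\bar T=1$ give
$$G_j^u=\nu t^{\nu-1}Y(o_j)+O(\delta).$$
Summing over the steps gives $u_j=t^\nu Y(o_j)+O(T\delta+\zeta)$. The error is $o(\delta)$, so the bound $U\le\bar U$ persists until time $T$. The other two claims follow from Lemma B.3. $\square$

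## D Last-Layer Retraining

Let $\kappa\le2$. Choose a polynomial $\hat g(z)=\sum_{i=0}^qg_iz^i/i!$ with
$$\|g-\hat g\|^2\le\lambda_0\varepsilon/(2m).$$
If $g$ is a polynomial, take $\hat g=g$.

Let $C_2\ge q+m+8$ be large in terms of $q$, $m$ and $c_0$. Choose the stopping time $T\in\eta\mathbb N$ so that $\delta\asymp L^{-C_2}$, where
$$\delta=T^\nu\ \text{ if }\kappa=1,\qquad \delta=e^{\Lambda T}/\sqrt d\ \text{ if }\kappa=2.$$
Put $C_1=qC_2+m+6$ and $B=L^{C_1}$. Finally, take $C$ so large that $\zeta\le\delta/(BL^3)$.

For $\kappa=2$, we have $T\asymp L$ and $\beta\le2L\delta$, so Lemma C.1 applies with $\bar T=T$. In both cases, at time $T$,
$$U\le L\delta,\qquad\rho\lesssim L^2\zeta.\tag{8}$$

As in the kernel argument of [23], we expand the features in their small signal weights. Define
$$\chi_j=\big((u_j/\delta)^i\,\bar\sigma_i(b_{j,s},r_j)\big)_{0\le i\le q,\ 1\le s\le m}.$$

**Lemma D.1.** With probability $1-o(1)$, we have $\operatorname{avg}_j\chi_j\chi_j^\top\succeq L^{-m-6}I$.

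*Proof.* Suppose first that $\kappa=1$. By Lemma C.2, $\chi_j$ is within $o(1)$ of the value at $o_j$ of
$$\big(Y(o)^i\bar\sigma_i(b_s,1)\big)_{i,s}.$$
These functions are linearly independent on $\Omega$. Indeed, the powers of $a$ separate different $i$, the factor $Y/a$ is a nonzero analytic function of $b$, and the $\bar\sigma_i(b_s,1)$ are nonconstant functions of different coordinates. The law of large numbers gives a constant lower bound.

Now let $\kappa=2$. Define $\chi_j^*$ like $\chi_j$, using $u_j^*(T)$ and $\omega_T(o_j)$. By Lemmas B.3 and C.1,
$$\chi_j\chi_j^\top-\chi_j^*\chi_j^{*\top}=O(L^{2q}\beta^{c_0}),$$
which is $o(L^{-m-5})$ for large $C_2$.

The vectors $\chi_j^*$ are independent and identically distributed. We have $u_j^*/\delta=X_j\tilde\Gamma(o_j)$, where $X_j=\sqrt d\,u_j(0)$ is a standard Gaussian independent of $o_j$, and
$$\tilde\Gamma(o)\asymp e^{(R_\infty(o)-\Lambda)T}\le1.$$
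The entries of $\chi_j^*\chi_j^{*\top}$ thus have bounded variance. By Chebyshev's inequality, their averages are within $L/\sqrt p=o(L^{-m-5})$ of their means with probability $1-o(1)$. It suffices to prove $\mathbb E(\vartheta^\top\chi^*)^2\gtrsim L^{-m-5}$ for every unit vector $\vartheta$.

Since $R_\infty$ is Lipschitz, $\tilde\Gamma\gtrsim1$ on a cube $\Omega'\subset\Omega$ of side $1/L$ that contains a maximizer. The Gram matrix of $1,X,\dots,X^q$ is positive definite, and $\bar\sigma_i(b,r)=r^{1-i}\bar\sigma_i(b/r,1)$. Therefore
$$\mathbb E(\vartheta^\top\chi^*)^2\gtrsim\sum_i\int_{\Omega'}\Big(\sum_s\vartheta_{i,s}\,\bar\sigma_i(b_{T,s}/r_T,1)\Big)^2do.$$

Fix $a$. By Lemma B.1(b), the map $b\mapsto b_T/r_T$ is injective on the corresponding slice of $\Omega'$ and has bounded Jacobian. Its image contains a cube of side $\ell\asymp1/L$ inside $[-2,2]^m$. Change variables and restrict the integral to this cube.

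Under the uniform law on the cube, the coordinates are independent. The mean square of the inner sum is thus at least $\sum_s\vartheta_{i,s}^2$ times the smallest variance of $\bar\sigma_i(\cdot,1)$ on an interval of length $\ell$ in $[-2,2]$.

We claim that this variance is $\gtrsim\ell^4$. At $r=1$, we have $\bar\sigma_1=\Phi$ and $\bar\sigma_{i+2}=(-1)^i\mathrm{He}_i\,\phi$. Consecutive Hermite polynomials have no common zero, so $|\bar\sigma_{i+1}|+|\bar\sigma_{i+2}|\gtrsim1$ on $[-2,2]$. The quadratic Taylor polynomial of $\bar\sigma_i$ at the midpoint of the interval therefore has standard deviation $\gtrsim\ell^2$. The remainder is $O(\ell^3)$, which proves the claim.

Multiplying by the volume $\ell^m$ and integrating over $a$ gives the lower bound $cL^{-m-5}$. $\square$

*Proof of Theorem 3.2.* Let $\kappa\le2$. Put $\mathbf g=(g_i\delta^{-i})_{i,s}$ and
$$\tilde a_j=\chi_j^\top\big(\operatorname{avg}_l\chi_l\chi_l^\top\big)^{-1}\mathbf g.$$
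By Lemma D.1, $\|\tilde a\|_{\rm av}^2\lesssim\delta^{-2q}L^{m+6}$, so $\|\tilde a\|_{\rm av}\le B$. By construction,
$$\operatorname{avg}_j\tilde a_ju_j^i\,\bar\sigma_i(b_{j,s},r_j)=g_i\qquad\text{for all }i\le q\text{ and all }s.$$
Taylor's theorem and (8) give, for every $s$,
$$|\mathbb E_\xi f_{\tilde a}-\hat g(z)|\lesssim B(L\delta|z|)^{q+1}\lesssim\delta L^{q+m+7}|z|^{q+1}=o(1)\,|z|^{q+1}.$$
Also $|\nabla_\xi f_{\tilde a}|\le\rho B=o(1)$, so the variance over $\xi$ is $o(1)$ by the Poincaré inequality. Hence
$$\mathrm{Err}(f_{\tilde a})\le\|g-\hat g\|^2+o(1).$$

Under the retraining distribution, the regression function is $g(z)$. The excess squared risk of any readout lies between $\lambda_0\mathrm{Err}$ and $m\,\mathrm{Err}$.

The feature vector $\Sigma=(\sigma(P_j))_j/\sqrt p$ satisfies $\mathbb E|\Sigma|^4\lesssim1$. The empirical means of $\Sigma\Sigma^\top$ and $y\Sigma$ therefore have expected error $O(N^{-1/2})$ in Frobenius norm. So the empirical risk is uniformly accurate over all admissible readouts, with expected error $O(B^2/\sqrt N)=o(1)$. With probability $1-o(1)$, the least squares solution satisfies
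$$\mathrm{Err}\le\frac m{\lambda_0}\|g-\hat g\|^2+o(1).$$
This proves the retraining claims in parts 1 and 2.

For $\kappa=2$, the bound on $U$ is Lemma C.1. By (3) and Lemmas B.1 and B.3, at time $T$ we have $\|\psi(f)-\bar y_s\|\lesssim|\hat e|+\rho+U=o(1)$.

For $\kappa\ge3$, we have $\Lambda=0$ and $S_t=L/\sqrt d\le\zeta$. If $C>4C_0$, then $\beta\le2\zeta\le\min\{d,p,1/(\eta d)\}^{-1/4}$. Lemma C.1 gives part 3 with $c=c_0/4$. $\square$

## E Proofs for Section 5

### E.1 Proof of Proposition 5.1

**Part 1.** Let $Z=\mathbb E[\mathrm{He}_{k^\star}(z)\mid y]$ and $I=\mathbf 1\{s=1\}$. The label is nonconstant and (2) is strictly increasing in $y$, so $\operatorname{Cov}(y,I)>0$. Since $\mathbb EZ=0$,
$$\operatorname{Cov}(Z,I)=(1-2\lambda)\,\mathbb E\Big[\frac Z{1+e^{-(y-\tau)}}\Big].$$
This is analytic in $\tau$ and tends to zero as $\tau\to\infty$. Its derivative is a multiple of the convolution of the nonzero signed measure $Z(y)\mathbb P(dy)$ with the logistic density. The Fourier transform of that density never vanishes, so $\operatorname{Cov}(Z,I)\not\equiv0$.

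If $k^\star=1$, it follows that $\mathbb E[z\mid s]\ne0$ for all $\tau$ outside a discrete set.

Let $k^\star\ge2$. Then $\mathbb E[z^j\mid y]$ is constant for $j<k^\star$, and equals $Z$ plus a constant for $j=k^\star$. Hence $\kappa\ge k^\star$, with equality unless $\operatorname{Cov}(y,Z\mid s)=0$ for both values of $s$. In that event, the law of total covariance gives
$$\operatorname{Cov}(y,Z)=\frac{\operatorname{Cov}(y,I)\operatorname{Cov}(Z,I)}{\operatorname{Var}I}.$$
The left side does not depend on $\tau$. The right side is analytic, is not identically zero, and tends to zero as $\tau\to\infty$. It is therefore nonconstant, and equality holds only on a discrete set.

Finally, let $y$ be a nonconstant polynomial of $z$. A sufficiently large value of $|y|$ forces $z^2>2$, so $k^\star\le2$. This observation is due to [13].

**Part 2.** For a centered binary label, $\mathbb E[z^j\mid y]=\mathbb Ez^j+y\operatorname{Cov}(y,z^j)$. This gives the covariance identity. It also gives $\mathbb E[yz\mid s]=\mathbb E[yz]$ and $\mathbb E[z\mid s]=\bar y_s\mathbb E[yz]$. Hence $\kappa=k$.

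**Part 3.** Let $s$ be a fair bit. Given $s$, let $y\in\{-1,0,1\}$ have law $(0.3,0.6,0.1)$ or $(0.6,0.3,0.1)$. Let $Z=1,0,2$ when $y=-1,0,1$, respectively. Direct computation gives
$$\operatorname{Cov}(y,Z\mid s)=0\ \text{ for both }s,\qquad \operatorname{Cov}(y,Z)=-0.0225,\qquad\mathbb EZ=0.65.$$

Let $h(z)=\pm1$ according to whether $|z|$ is above or below its Gaussian median. Given $y$, draw $z$ with density
$$\phi(z)\big(1+\tfrac12(Z-0.65)h(z)\big).$$
Then $z$ is standard Gaussian, and $\mathbb E[z^2\mid y]=1+c(Z-0.65)$ with $c>0$.

We now make the label deterministic. The Dvoretzky–Wald–Wolfowitz theorem states that a randomized finite partition can be replaced by a deterministic one with the same masses under finitely many nonatomic finite measures. Apply it to $\phi(z)\,dz$ and $z^2\phi(z)\,dz$ on $[0,\infty)$. This gives an even function $y=g(z)$ with the same law of $y$ and the same $\mathbb E[z^2\mid y]$.

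Keep $\mathbb P(s\mid y)$ and center the label. Then $k=2$ and $\kappa\ge3$. $\square$

### E.2 Proof of Theorem 5.2

Let $\bar U=L/\sqrt d$ and $\bar T=d^{(k-2)/4}L^{-k/2}$. Consider the steps up to time $\bar T$ before any $\theta_j$ has moved by more than $\bar U/2$. These states are regular and have $U\le\bar U$. Let $\mathcal L=\mathbb EA(f)-\mathbb E[yf]$, so that $\nabla_{\theta_j}\mathcal L=-\frac\alpha pG_j$.

*The loss controls the drift.* On balanced data,
$$\mathbb E[y\,a_j\sigma(P_j)]=a_j\sum_s\pi_s\mathbb E[y\,\bar\sigma(u_jz+b_{j,s},r_j)].$$
Since $\mathbb E[yz^i]=0$ for $i<k$, this quantity is $O(\bar U^k)$ and its gradient is $O(\bar U^{k-1})$. Both losses satisfy $\psi(f)^2\le2A(f)\le f^2$. Therefore
$$|G_j|\lesssim\|\psi(f)\|+\bar U^{k-1},\qquad \|\psi(f)\|^2\le2\mathcal L+O(\bar U^k).\tag{9}$$
The initial $a_j$ are independent and centered, so $\mathbb E\|f\|^2\lesssim1/p$ at initialization. By Markov's inequality, the initial loss is at most $O(\bar U^k)$ with probability $1-o(1)$.

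*The loss is almost decreasing.* One step adds exactly $\eta G_j$ to $\theta_j-M_j$. By Lemma B.2(a) and the bound on $\eta$, this whole segment lies within $d^{-3k}$ of the current $\theta_j$.

A perturbation of that size in every neuron changes $f$ and each $P_j$ by $O(d^{-3k})$ in $L^2$. It flips $\sigma'(P_j)$ only if $|P_j|\le d^{-2k}$ or if $P_j$ changes by more than $d^{-2k}$. Both events have probability $O(d^{-2k})$. By Hölder's inequality, $G_j$ changes by $O(d^{-k})$.

Integrating along the segment, $\mathcal L(\theta-M)$ changes in one step by
$$-\alpha\eta\operatorname{avg}_j|G_j|^2+O(\eta d^{-k}).$$
Hence $\mathcal L\le O(\bar U^k+\bar Td^{-k})=O(\bar U^k)$ throughout.

*Conclusion.* By (9), $|G_j|\lesssim\bar U^{k/2}$. Up to time $\bar T$, each neuron therefore moves by at most
$$O(\bar T\bar U^{k/2})+d^{-3k}=O(d^{-1/2})=o(\bar U).$$
So no neuron moves by $\bar U/2$, and $U\le\bar U$ for all $t\le\bar T$. $\square$
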